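# Adaptively Restrained Langevin Dynamics in the Deep Freezing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively restrained Langevin dynamics freezes every particle whose kinetic energy is below a threshold $K_{\min}$. We determine what this dynamics becomes as $K_{\min}\to\infty$. When the kinetic energy is switched on sharply, the limit is an event chain in which particles move one at a time along segments of random length. For a single particle it is the bouncy particle sampler. When the kinetic energy is switched on gradually, the limit is a deterministic billiard. We next bound the asymptotic variance from below in every dimension. In dimension one we compute it, up to a bounded error when the gap between the restraining parameters is fixed. It grows like $\sqrt{K_{\min}}\log K_{\min}$, with a constant given by a sum over the critical points of the potential. Weighting the samples by their speed removes the logarithm.

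## 1 Introduction

Equilibrium properties of particle systems are integrals with respect to a Boltzmann–Gibbs measure. They are commonly estimated by time averages along Langevin dynamics, and most of the computing time goes into the forces. The adaptively restrained (AR) method of Artemova and Redon (2012) saves part of this time. It sets the kinetic energy of a particle to zero below a threshold $K_{\min}$ and leaves it unchanged above a second threshold $K_{\max}$. Slow particles then stay in place, and the forces between them can be reused. The price is a change in the asymptotic variance, so that the net gain is

$$S_{\rm actual}=S_{\rm algo}\,\sigma^2_{\rm std}/\sigma^2_{\rm mod},\tag{1}$$

where $S_{\rm algo}$ is the gain per unit of simulated time.

Redon, Stoltz and Trstanova (2016) studied the ergodicity of this dynamics and expanded the variance as $K_{\min}\to0$. They set aside the regime of large parameters. Stoltz and Trstanova (2018) proved exponential convergence in $L^2$, without tracking the dependence on the kinetic energy. Trstanova and Redon (2017) estimated (1) using a linear approximation of the variance. Their force update pays off only when more than about 70% of the particles are frozen. It is therefore natural to ask what the method does, and how large its error is, when nearly all of them are.

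The dynamics turns out to have two different limits, selected by the thickness of the transition zone. One is an event chain, in the spirit of Bernard, Krauth and Wilson (2009). For one particle it is exactly the bouncy particle sampler of Peters and de With (2012) and Bouchard-Côté, Vollmer and Doucet (2018). The other is a billiard, which conserves the potential energy and so fails to sample the target. For the quintic spline interpolation, the transition occurs when $K_{\max}-K_{\min}$ is of order $K_{\min}^{5/6}$.

The closest earlier work concerns Brownian motion with inert drift (Knight 2001; White 2007; Bass, Burdzy, Chen and Hairer 2010). In our terms, that model has a quadratic potential and momenta reflected at a hard wall. White (2007, Lemma 3.2) showed that, on an interval, its drift indexed by local time is what is now called a zig-zag process. He also found the law of the total local time on a half-line (Theorem 2.9 there). The thin case of our Lemma 11 is his formula without the monotonicity assumption. The description of billiards as Hamiltonian motions on a product of two domains is classical; see Artstein-Avidan and Ostrover (2014). A different link between Hamiltonian dynamics and bouncy samplers, in which the bounces are built into the dynamics, is due to Chin and Nishimura (2024). To our knowledge, the two limits of the AR dynamics and the variance asymptotics below are new.

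Section 2 presents the model and the two regimes. The limiting processes are described in Section 3, and the statistical error is analyzed in Section 4. All proofs are in Section 5.

## 2 AR-Langevin dynamics with large parameters

Consider $N$ particles of unit mass in dimension $D$. Let $d=ND$ and $\mathcal D=(L\mathbb T)^d$. The dynamics is

$$dq_t=\nabla U(p_t)\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\alpha\,dW_t,\qquad \alpha=\sqrt{2\gamma/\beta}.\tag{2}$$

It preserves the probability measure $\mu\propto e^{-\beta(V(q)+U(p))}dq\,dp$. We write $\bar\mu$ for the marginal of $\mu$ in the positions, and also for its density. Set $R=\sqrt{2K_{\min}}$.

**Assumption 1.** The potential $V\in C^\infty(\mathcal D)$ is not constant. The kinetic energy is $U(p)=\sum_i\chi(|p_i|)$, where $\chi$ is $C^2$ and nondecreasing, $\chi(r)=0$ for $r\le R$, and $\chi(r)=r^2/2$ for $r^2/2\ge K_{\max}$. Moreover $R\ge1$ and $K_{\max}\le C_0K_{\min}$.

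This is assumed throughout. We let $R\to\infty$ with $N,D,V,\beta,\gamma,C_0$ fixed. The interpolation may depend on $R$. The constants $c$ and $C$ never do.

### 2.1 Thin and thick walls

For large $R$, each momentum is essentially confined to the ball of radius $R$, by a wall of effective thickness

$$w=\int_R^\infty e^{-\beta\chi(r)}\,dr .$$

Note that $w\le CR$. Integration in polar coordinates shows that the probability $\mu(|p_i|>R)$ that a particle is active is of order $w/R$.

**Definition 2.** The wall is *thin* if $w\to0$. It is *thick* if $w\to\infty$, $w/R\to0$, and $w\chi'(R+wx)\to\Theta'(x)$ locally uniformly in $x\in\mathbb R$. Here $\Theta\in C^2(\mathbb R)$ vanishes on $(-\infty,0]$, has a positive derivative on $(0,\infty)$, and is unbounded.

**Remark 3.** Let $\Delta=K_{\max}-K_{\min}$. Then $w\le(\Delta+\beta^{-1})/R$, so the wall is thin for every interpolation as soon as $\Delta=o(R)$.

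The quintic spline corresponds to $\chi(r)=(10s^3-15s^4+6s^5)\,r^2/2$ for $s=(r^2/2-K_{\min})/\Delta\in[0,1]$. In this case $\chi(R+x)\sim5R^5x^3/\Delta^3$ for $x=o(\Delta/R)$. Hence, for $\Delta\ge1$, the thickness $w$ is equivalent to a multiple of $\Delta R^{-5/3}$. The wall is thin if $\Delta\ll K_{\min}^{5/6}$. It is thick, with $\Theta(x)\propto x_+^3$, if $\Delta\gg K_{\min}^{5/6}$. In particular, a fixed gap gives a thin wall and a fixed ratio $K_{\max}/K_{\min}$ gives a thick one.

## 3 Limits of the AR-Langevin dynamics

### 3.1 The limiting processes

The rescaled momenta $y=p/R$ will live in the closure of $\mathcal B=\{y\in\mathbb R^d:\max_i|y_i|<1\}$. Call $y\in\partial\mathcal B$ smooth if $|y_i|=1$ for exactly one $i$. The outer normal at such a point is $n(y)=(0,\dots,y_i,\dots,0)$. Let $\Gamma_{\rm out}$ and $\Gamma_{\rm in}$ be the sets of pairs $(q,y)$, with $y$ a smooth boundary point, for which $n(y)\cdot\nabla V(q)$ is negative and positive respectively.

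The limiting process alternates between two steps.

* **Rest.** From $(q,y)\in(\mathcal D\times\mathcal B)\cup\Gamma_{\rm in}$, the positions stay fixed and the momenta follow $y-t\nabla V(q)$. The rest ends at the first time $\tau(q,y)>0$ at which they reach $\partial\mathcal B$.
* **Flight.** From $(q,y)\in\Gamma_{\rm out}$, the momenta stay fixed and the positions move from $q$ to $q+Sn$, where $n=n(y)$. Only one particle moves.

With $v(s)=V(q+sn)$, the length $S$ of the flight is defined by

$$\mathbb P(S>s)=\exp\Big(-\beta\int_0^s v'(u)_+\,du\Big)\qquad\text{(thin wall)},\tag{3}$$

$$S=\inf\{s>0:\ v(s)=v(0)\}\qquad\text{(thick wall)}.\tag{4}$$

We call $(q,y)\in\mathcal D\times\mathcal B$ *regular* if, almost surely, all rests end in $\Gamma_{\rm out}$, all flights end in $\Gamma_{\rm in}$, and both the rest durations and the flight lengths have infinite sums.

**Lemma 4.** For either rule, Lebesgue almost every $(q,y)\in\mathcal D\times\mathcal B$ with $\nabla V(q)\neq0$ is regular.

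There are two natural clocks. We denote by $(Q_t,Y_t)$ the process in which flights take no time. We denote by $X(s)$ the curve obtained by running through the flights at unit speed and skipping the rests.

### 3.2 Convergence of the trajectories

Let $l_t=\int_0^t\sum_i\chi'(|p_{i,s}|)\,ds$ be the total distance travelled by the particles in (2). The relation $q_t=X^R(l_t)$ defines the trajectory $X^R$ parametrized by this distance.

**Theorem 5 (Deep freezing limit).** Suppose that the wall is thin or thick, and that the initial conditions $(q_0,p_0/R)$ converge to a regular point. Along any sequence $R\to\infty$, the processes can be realized on one probability space so that, almost surely:

1. $p_{Rt}/R\to Y_t$ locally uniformly in $t$;
2. $q_{Rt}\to Q_t$ at every $t$ which is not the time of a flight;
3. $X^R\to X$ locally uniformly.

The proof is in Section 5.2. Within each regime, the limit depends neither on the friction nor on the interpolation.

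For $N=1$, a rest starting on $\Gamma_{\rm in}$ follows a chord of the unit ball. It lasts $2\,y\cdot\nabla V/|\nabla V|^2$ and ends at

$$y-2\,\frac{y\cdot\nabla V(q)}{|\nabla V(q)|^2}\,\nabla V(q).$$

For a thin wall, $X$ is therefore the bouncy particle sampler for $\bar\mu$, without refreshment. Its Poisson clock is produced by the thermostat, and its reflection rule by the roundness of the frozen zone. For $N\ge2$ one obtains an event chain in which the next particle to move is the first whose momentum reaches the wall.

For a thick wall, $V(Q_t)$ is constant. When $N=1$, the curve $X$ is the specular billiard in the domain $\{V\le V(Q_0)\}$.

## 4 Growth of the statistical error

In this section $\chi$ is $C^\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, and $\mathcal L$ for the generator of (2).

For each fixed $R$, the norm of $e^{t\mathcal L}$ on mean-zero functions of $L^2(\mu)$ decays exponentially (Stoltz and Trstanova 2018, Theorem 2.3). The hypotheses of that result hold because $\mathcal D$ is compact and each individual kinetic energy is a smooth, compactly supported perturbation of a quadratic one. The time average of a mean-zero function $g\in L^2(\mu)$ thus has asymptotic variance

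$$\sigma^2(g)=2\langle g,-\mathcal L^{-1}g\rangle .$$

We fix $A\in C^\infty(\mathcal D)$ and set $A_0=A-\int A\,d\bar\mu$ and $\sigma_A^2=\sigma^2(A_0)$.

### 4.1 A lower bound in every dimension

**Theorem 6.** Suppose that the wall is thin or thick, and that $\int A_0\,k(V)\,d\bar\mu\ne0$ for some $k\in C^\infty(\mathbb R)$. There is $c>0$ such that, for $R$ large,

$$\sigma_A^2\ge c\,R\,(1+w).$$

The hypothesis holds in particular for $A=V$.

### 4.2 One-dimensional systems

Let $d=1$. Besides the time average, we consider the estimator weighted by the speed,

$$\int_0^tA(q_s)\,dl_s\Big/\int_0^t dl_s .\tag{5}$$

It is consistent because $q$ and $p$ are independent under $\mu$. Its asymptotic variance is $\widetilde\sigma_A^2=\sigma^2\big(A_0|U'|/\mathbb E_\mu|U'|\big)$.

Let $\Psi$ be the set of periodic solutions of

$$-\beta^{-1}\psi'+V'\psi=A_0 .\tag{6}$$

This equation reads $(\psi e^{-\beta V})'=-\beta A_0e^{-\beta V}$. Hence $\Psi$ is an explicit line $\{\psi_0+a e^{\beta V}:a\in\mathbb R\}$.

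**Theorem 7 (Variance in dimension one).** Let $b(q)=\beta RV'(q)/\gamma$. Uniformly over all $R\ge1$ and all interpolations,

$$\sigma_A^2=\frac{2\gamma}{\beta}\min_{\psi\in\Psi}\int\Big[\psi^2+(V'\psi-A_0)^2\,\frac{b\coth b-1}{V'^2}\Big]d\bar\mu+O(Rw),\tag{7}$$

$$\widetilde\sigma_A^2=\frac{2\gamma}{\beta}\min_{\psi\in\Psi}\int\psi^2\,b\coth b\;d\bar\mu+O(Rw).\tag{8}$$

The integrands are extended by continuity where $V'=0$. By Remark 3, the errors are $O(1)$ when $K_{\max}-K_{\min}$ is bounded.

**Corollary 8.** Suppose that the critical points of $V$ are nondegenerate. Then

$$\sigma_A^2=4R\log R\sum_{V'(z)=0}\frac{A_0(z)^2\,\bar\mu(z)}{|V''(z)|}+O\big(R(1+w)\big),\tag{9}$$

$$\widetilde\sigma_A^2=2R\min_{\psi\in\Psi}\int|V'|\,\psi^2\,d\bar\mu+O(1+Rw).\tag{10}$$

The logarithm comes from rare stops near critical points, where the force is weak and the rest is long. The estimator (5) gives no weight to rests. The integral in (10) has the form found by Bierkens and Duncan (2017) for the zig-zag process on the line, as Theorem 5 suggests.

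Combining (9) with Theorem 6 shows that $\sigma_V^2$ is of exact order $R(\log R+w)$ in both regimes. Take for instance $A=V=\cos q$ and $\beta=1$, the test case of Redon, Stoltz and Trstanova (2016). For a fixed gap, $\sigma_A^2/(\sqrt{K_{\min}}\log K_{\min})$ converges to about $0.57$, whatever the friction. For a fixed ratio and the quintic spline, smoothed at a negligible scale, the variance is of order $K_{\min}^{2/3}$.

Some hypothesis on $A$ is needed in Theorem 6. For $A=V'$, the choice $\psi=1$ in (7) gives $\sigma_A^2\le2\gamma/\beta+O(Rw)$.

### 4.3 Consequences for the speed-up

Active particles have mean speed of order $1/w$, so a fixed time step is not a realistic cost model as the wall becomes thin. Suppose instead that the cost is proportional to the distance travelled. An integration by parts in the radial variable gives, in stationarity,

$$\mathbb E\,l_1=\frac{d}{\beta R}\big(1+O(w/R)\big).$$

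Then $S_{\rm algo}$ is of order $R$. In this cost model, Theorem 6 shows that $S_{\rm actual}$ stays bounded for thin walls and tends to zero for thick walls. In dimension one, with a thin wall and a nonzero sum in (9), it decays like $1/\log K_{\min}$. The estimator (5) removes this last loss.

We do not prove upper bounds matching Theorem 6 for $d\ge2$, and we do not analyze time discretizations.

## 5 Proofs of the results

### 5.1 Proof of Lemma 4

*Flights are finite.* If $v'(0)<0$, then $v(-\varepsilon)>v(0)>v(\varepsilon)$ for small $\varepsilon>0$. Translations of the torus are recurrent, so $q+s_kn\to q$ for some $s_k\to\infty$. Then $v(s_k\pm\varepsilon)\to v(\pm\varepsilon)$. It follows that $v$ returns to the level $v(0)$, and that

$$\int_0^\infty v'(s)_+\,ds=\infty .\tag{11}$$

Let $m_{\rm out}$ and $m_{\rm in}$ be the restrictions to $\Gamma_{\rm out}$ and $\Gamma_{\rm in}$ of the finite measure $|n\cdot\nabla V|\,e^{-\beta V}dq\,dy$, where $dy$ is surface measure on $\partial\mathcal B$.

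*A rest maps $m_{\rm in}$ to $m_{\rm out}$.* Fix $q$ with $\nabla V(q)\neq0$. The nonsmooth boundary points have codimension two in $\mathbb R^d$. So almost every line parallel to $\nabla V(q)$ that meets $\mathcal B$ enters and leaves at smooth points. It does so transversally, by convexity. On both the entry side and the exit side, $|n\cdot\nabla V|\,dy$ projects to $|\nabla V|$ times Lebesgue measure on the orthogonal projection of $\mathcal B$ along $\nabla V$. This proves the claim. It also shows that the points of $\mathcal D\times\mathcal B$ whose first rest ends in a given $m_{\rm out}$-null set form a Lebesgue-null set.

*A flight maps $m_{\rm out}$ to $m_{\rm in}$.* Fix $y$, and hence $n$. For the rule (3), use the identity

$$v(0)+\int_0^sv'_+=v(s)+\int_0^sv'_-$$

and the change of variables $q'=q+sn$. The density of the end point $q'$ is then

$$(n\cdot\nabla V(q'))_+\,e^{-\beta V(q')}\int_0^\infty\beta h(s)\,e^{-\beta\int_0^sh}\,ds,\qquad h(s)=\big(n\cdot\nabla V(q'-sn)\big)_- .$$

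The last integral equals one, by (11) applied in the direction $-n$.

For the rule (4), Sard's theorem on each line and Fubini's theorem show that $v(0)$ is a regular value of $v$ for almost every $q$ with $v'(0)<0$. Hence $v'(S)>0$ almost everywhere. On the open set where this holds, the map $q\mapsto q+S(q)n$ is smooth. It is injective, since the reversed flight recovers $q$. Differentiating $V(q+Sn)=V(q)$ along $n$ shows that its Jacobian $1+n\cdot\nabla S$ equals $v'(0)/v'(S)$. The image of $m_{\rm out}$ is therefore a restriction of $m_{\rm in}$. The two measures have the same mass, so the image is all of $m_{\rm in}$.

*Conclusion.* The chain of successive points of $\Gamma_{\rm out}$ is almost surely well defined, and it is stationary under the normalized measure $m_{\rm out}$. The rest durations and the flight lengths are positive stationary sequences. Their sums diverge by the Poincaré recurrence theorem. ∎

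### 5.2 Proof of Theorem 5

#### 5.2.1 General structure of the proof

Let $\lambda=1$ for a thin wall and $\lambda=w$ for a thick wall. Set $M=R^{3/4}\lambda^{1/4}$, so that

$$\lambda+\sqrt R\ll M\ll R .$$

The *depth* $R-\max_i|p_i|$ is a concave and 1-Lipschitz function of $p$. We cut the trajectory at the times when the depth alternately reaches $0$ and $M$. In the next two lemmas the initial conditions are deterministic, with $(q_0,p_0/R)\to(q,y)$.

**Lemma 9 (Rest).** Suppose that $(q,y)\in(\mathcal D\times\mathcal B)\cup\Gamma_{\rm in}$, that $\nabla V(q)\ne0$, and that the initial depth is at least $M$. Let $\zeta$ be the first time the depth vanishes. Then, in probability,

$$\zeta/R\to\tau(q,y),\qquad \sup_{t\le\zeta/R}\big|p_{Rt}/R-y+t\nabla V(q)\big|\to0 .$$

**Lemma 10 (Flight).** Suppose that $(q,y)\in\Gamma_{\rm out}$ and that the initial depth is zero. For a thick wall, suppose also that $v'(S)>0$. Let $\eta$ be the first time the depth equals $M$. Then $l_\eta\to S$ in law and, in probability,

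$$\eta/R+\sup_{t\le\eta}\big(|p_t/R-y|+|q_t-q-l_tn|\big)\to0 .$$

Both lemmas hold for arbitrary convergent sequences of initial conditions. They can therefore be chained by the strong Markov property. Regularity of the starting point ensures that their hypotheses hold almost surely at each step.

By induction, the rescaled states at the cutting times, the rescaled rest durations and the distances travelled converge jointly in law to those of the limiting process. The error terms in the two lemmas tend to zero in probability. The Skorokhod representation theorem makes the convergence of this countable family almost sure. By regularity again, a bounded interval of either clock contains finitely many steps. Since $q_t$ and $l_t$ are constant during rests, the three statements of Theorem 5 follow. ∎

#### 5.2.2 Proof of Lemma 9

Until time $\zeta$, we have $p_t=\bar p_t+\alpha W_t$ with $\bar p_t=p_0-t\nabla V(q_0)$. Write $\tau=\tau(q,y)$ and fix $0<\varepsilon<\tau$. For large $R$, the depth of $\bar p_t$ is at least $cR$ at time $R(\tau-\varepsilon)$ and at most $-cR$ at time $R(\tau+\varepsilon)$. By concavity, it is at least $M$ on all of $[0,R(\tau-\varepsilon)]$.

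On these time scales the noise is of order $\sqrt R\ll M$. Hence $|\zeta/R-\tau|\le\varepsilon$ with probability tending to one, and both claims follow. ∎

#### 5.2.3 The motion normal to the wall

For a thin wall, let $B$ be a real Brownian motion and consider

$$\gamma\ell_t=\max_{s\le t}\Big(\alpha B_s-\int_0^sv'(\ell_u)\,du\Big),\qquad x_t=\alpha B_t-\int_0^tv'(\ell_u)\,du-\gamma\ell_t .\tag{12}$$

Since $v'$ is Lipschitz, Picard iteration gives a unique solution, which is adapted. It satisfies $x\le0$, and $\ell$ increases only when $x=0$. For a thick wall, consider instead

$$\dot x=-v'(\ell),\qquad\dot\ell=\Theta'(x),\qquad x_0=\ell_0=0 .\tag{13}$$

**Lemma 11.** Under the hypotheses of Lemma 10, almost surely $\ell_t$ is eventually equal to a constant $\ell_\infty$ with $v'(\ell_\infty)>0$, and $x_t\to-\infty$. Moreover $\ell_\infty$ has the law of $S$.

*Proof for a thin wall.* If $x_t=0$ at a stopping time $t$, then

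$$\gamma(\ell_{t+1}-\ell_t)\ge\alpha(B_{t+1}-B_t)-\|v'\|_\infty .$$

By the conditional Borel–Cantelli lemma, the zero set of $x$ is therefore almost surely bounded on the event $\{\ell_\infty<\infty\}$. On this event $\ell$ is eventually constant, and $\alpha B_t-t\,v'(\ell_\infty)$ is bounded above. This forces $v'(\ell_\infty)>0$ and $x_t\to-\infty$.

Set $\Lambda(s)=\beta\int_0^sv'_+$ and $\theta_t=\beta v'(\ell_t)_+/\gamma$. The process $\theta$ is continuous, has finite variation, and varies only when $x=0$. Also $\theta_tv'(\ell_t)=\alpha^2\theta_t^2/2$. Thus

$$d\big(\Lambda(\ell_t)+\theta_tx_t\big)=\gamma\theta_t\,d\ell_t+\theta_t\,dx_t=\alpha\theta_t\,dB_t-\tfrac12\alpha^2\theta_t^2\,dt ,$$

and $\exp(\Lambda(\ell_t)+\theta_tx_t)$ is a local martingale started at one.

Stop it when $\ell$ reaches a level $s$. It is then bounded by $e^{\Lambda(s)}$. Its final value is $e^{\Lambda(s)}$ if the level is reached, and zero otherwise by the first paragraph. Hence $\mathbb P(\ell_\infty\ge s)=e^{-\Lambda(s)}$. This is (3), and $\ell_\infty$ is finite by (11).

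*Proof for a thick wall.* The system (13) conserves $\Theta(x)+v(\ell)$. Since $v'(0)<0$, the variable $x$ is positive for small times. As long as it stays positive, we have $v(\ell)<v(0)$, and so $0<\ell<S$.

Suppose it stayed positive forever. Then $\ell$ would converge. By the conservation law $x$ would converge too, necessarily to a zero of $\Theta'$. This would give $x\to0$, $\ell\to S$ and $\dot x\to-v'(S)<0$, which is absurd. So $x$ returns to zero in finite time, with $\ell=S$. Afterwards $\ell$ is constant and $x$ decreases linearly. ∎

#### 5.2.4 Proof of Lemma 10

Let $i$ be the index with $|y_i|=1$, and set $r_t=|p_{i,t}|-R$. Let $n_t\in\mathbb R^d$ be the unit vector whose only nonzero block is $p_{i,t}/|p_{i,t}|$. We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability.

*Step 1: reduction to one dimension.* Stop the process when $|p_t-p_0|$ reaches $\delta R$. Here $\delta>0$ is small enough that, until then, all other particles are frozen and $|p_i|\ge R/2$. Then $dq_t=n_t\,dl_t$ and $dl_t=\chi'(R+r_t)\,dt$. Itô's formula gives

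$$r_t=z_t-\gamma l_t,\qquad z_t=\alpha B_t+\int_0^ta_s\,ds,\qquad a_s=-n_s\cdot\nabla V(q_s)+\frac{\gamma(D-1)}{\beta|p_{i,s}|}.$$

Here $B=\int n_s\cdot dW_s$ is a Brownian motion, extended beyond the stopping time, and $|a_s|\le C_1$ for a constant $C_1$. Since $l$ is nondecreasing and increases only when $r\ge0$,

$$0\le\max_{s\le t}z_s-\gamma l_t\le\max_{s\le t}(r_s)_+ .\tag{14}$$

Fix $T>0$ and work on $[0,\lambda T]$. The first inequality in (14) shows that $l$ is $O_{\mathbb P}(\lambda)$. The same then holds for $r$ and, by (2), for $p-p_0$. So the stopping does not occur, with probability tending to one, and $n_t=n+o_{\mathbb P}(1)$ uniformly.

In fact $l_{\lambda T}=O_{\mathbb P}(1)$ in both regimes. For a thick wall this follows from $l_{wT}=\int_0^Tw\chi'(R+r_{ws})\,ds$, the bound $r=O_{\mathbb P}(w)$, and Definition 2. Consequently, uniformly on $[0,\lambda T]$,

$$q_t=q+l_tn+o_{\mathbb P}(1),\qquad a_t=-v'(l_t)+o_{\mathbb P}(1).\tag{15}$$

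*Step 2: convergence on bounded intervals.* We claim that

$$\sup_{t\le T}\big(|r_{\lambda t}/\lambda-x_t|+|l_{\lambda t}-\ell_t|\big)=o_{\mathbb P}(1).\tag{16}$$

For a thick wall, the terms $\gamma l_{wt}/w$ and $\alpha B_{wt}/w$ tend to zero. By (15) and Definition 2, the pair $(r_{wt}/w,\,l_{wt})$ solves the integral form of (13) up to $o_{\mathbb P}(1)$. Gronwall's lemma gives (16).

For a thin wall, we first show that $\max_{t\le T}(r_t)_+=o_{\mathbb P}(1)$. Let

$$\Sigma(r)=\int_0^r\exp\big(\beta\chi(R+u)-\beta C_1u/\gamma\big)\,du .$$

The drift of $\Sigma(r_t)$ is $\Sigma'(r_t)(a_t-C_1)\le0$. So, for $\varepsilon,m>0$, the probability that the stopped process $r$ reaches $2\varepsilon$ before $-m$ is at most $|\Sigma(-m)|/\Sigma(2\varepsilon)$. The numerator does not depend on $R$. The denominator tends to infinity, because $\chi$ is nondecreasing and $\varepsilon e^{-\beta\chi(R+\varepsilon)}\le w\to0$. Since $r=O_{\mathbb P}(1)$ on $[0,T]$, letting $m\to\infty$ proves the assertion.

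Now (14) and (15) show that $l$ solves the first equation of (12) up to $o_{\mathbb P}(1)$. Gronwall's lemma gives (16) again.

*Step 3: escape from the wall.* Fix $\varepsilon>0$ and make the following choices, in this order:

* $c>0$ such that $\mathbb P(v'(\ell_\infty)>2c)\ge1-\varepsilon$;
* $m>0$ such that the event $\{\alpha|W_t|<m+ct/4\text{ for all }t\ge0\}$ has probability at least $1-\varepsilon$;
* $T$ such that $\mathbb P(\ell_T=\ell_\infty,\ x_T<-2m)\ge1-\varepsilon$.

The first and last choices are possible by Lemma 11. Let $(q',p')$ be the state at time $\lambda T$. By (15) and (16), with probability at least $1-2\varepsilon-o(1)$ we have $\ell_T=\ell_\infty$, $|p'_i|\le R-m$ and $n_{\lambda T}\cdot\nabla V(q')\ge c$. We may also assume $\eta>\lambda T$, because $r=O_{\mathbb P}(\lambda)$ and $\lambda\ll M$.

From then on, as long as all particles are frozen, the momenta are $p'-t\nabla V(q')+\alpha W'_t$ for a new Brownian motion $W'$. For $t\le4M/c$, which is $o(R)$,

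$$|p'_i-t\nabla_{q_i}V(q')|\le|p'_i|-ct+\frac{t^2\|\nabla V\|_\infty^2}{2|p'_i|}\le R-m-\frac{ct}2 .$$

Suppose that $W'$ satisfies the event in the second choice. Then the momentum of particle $i$ has norm less than $R-ct/4$ on this interval, and the other momenta stay at distance of order $R$ from their walls. No particle moves, and the depth reaches $M$ by time $4M/c$.

Thus, with probability at least $1-3\varepsilon-o(1)$, we have $\eta\le\lambda T+4M/c$ and $l_\eta=l_{\lambda T}=\ell_\infty+o_{\mathbb P}(1)$. The momenta change by $O(M)=o(R)$ on $[\lambda T,\eta]$. Since $\varepsilon$ is arbitrary, this and (15) prove the lemma. ∎

### 5.3 Technical results on the Poisson equation

Let $\mathcal A=\nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p$, which is antisymmetric in $L^2(\mu)$, and let $\nu=\gamma/\beta$. Then $\mathcal L=\mathcal A-\nu\nabla_p^*\nabla_p$. For $g\in L^2(\mu)$ of mean zero, set $\Phi=-\mathcal L^{-1}g$.

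The derivatives of all positive orders of the drift in (2) are bounded. The semigroup therefore preserves the dense space of smooth functions with polynomially growing derivatives, and this space is a core for $\mathcal L$. On it, $\nu\|\nabla_p\varphi\|^2=\langle\varphi,-\mathcal L\varphi\rangle$. Approximating $\Phi$ in the graph norm gives $\nabla_p\Phi\in L^2(\mu)$ and

$$\tfrac12\sigma^2(g)=\langle g,\Phi\rangle=\nu\|\nabla_p\Phi\|^2 .\tag{17}$$

It also gives, for every bounded Lipschitz function $h$,

$$\langle g,h\rangle=\langle\Phi,\mathcal Ah\rangle+\nu\langle\nabla_p\Phi,\nabla_ph\rangle .\tag{18}$$

We write $\check h(q,p)=h(q,-p)$.

**Lemma 12.** Suppose that $\check g=g$. Let $\Phi_0$ be bounded and Lipschitz, and let $J\in L^2(\mu)^d$ satisfy

$$\nu\langle\nabla_p\Phi_0,\nabla_p\varphi\rangle-\langle\mathcal A\Phi_0,\varphi\rangle=\langle g,\varphi\rangle-\langle J,\nabla_p\varphi\rangle\tag{19}$$

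whenever $\varphi$ and $\nabla_p\varphi$ are in $L^2(\mu)$. Then

$$\Big|\tfrac12\sigma^2(g)-\nu\|\nabla_p\Phi_0\|^2\Big|\le\big|\langle J,\nabla_p(\Phi_0+\check\Phi_0)\rangle\big|+\nu^{-1}\|J\|^2 .$$

*Proof.* Taking $\varphi=\Phi_0$ in (19) gives

$$\nu\|\nabla_p\Phi_0\|^2=\langle g,\Phi_0\rangle-\langle J,\nabla_p\Phi_0\rangle.\tag{20}$$

Adding (19) with $\varphi=\Phi$ to (18) with $h=\Phi_0$ gives

$$2\nu\langle\nabla_p\Phi,\nabla_p\Phi_0\rangle=\langle g,\Phi+\Phi_0\rangle-\langle J,\nabla_p\Phi\rangle .$$

Together with (17), these identities yield $\nu\|\nabla_p(\Phi-\Phi_0)\|^2=\langle J,\nabla_p(\Phi-\Phi_0)\rangle$. Hence $\|\nabla_p(\Phi-\Phi_0)\|\le\|J\|/\nu$.

Momentum reversal preserves $\mu$ and anticommutes with $\mathcal A$. So (18) with $h=\check\Phi_0$, followed by (19) with $\varphi=\check\Phi$, gives

$$\langle g,\Phi_0\rangle=\nu\langle\nabla_p\check\Phi,\nabla_p\Phi_0\rangle-\langle\check\Phi,\mathcal A\Phi_0\rangle=\langle g,\Phi\rangle-\langle J,\nabla_p\check\Phi\rangle .$$

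By (20), $\langle g,\Phi\rangle=\nu\|\nabla_p\Phi_0\|^2+\langle J,\nabla_p(\Phi_0+\check\Phi)\rangle$. Replacing $\check\Phi$ by $\check\Phi_0$ costs at most $\|J\|^2/\nu$. ∎

### 5.4 Proof of Theorem 6

We use (18) with $g=A_0$ and a suitable test function. In each regime we find $h$ such that $\langle A_0,h\rangle\to\int A_0\,k(V)\,d\bar\mu\neq0$ and

$$|\langle A_0,h\rangle|\le C\big(R(1+w)\big)^{-1/2}\|\nabla_p\Phi\| .\tag{21}$$

The theorem then follows from (17).

*Thin wall.* Let $F$ solve $F-F'/\beta=k$, and set

$$\vartheta(p)=\prod_i\min\big(1,(R-|p_i|)_+\big),\qquad h=F(V)-\beta^{-1}F'(V)\,\vartheta .$$

Since $\vartheta\nabla U=0$ and $\nabla_p^*=-\operatorname{div}_p+\beta\nabla U\cdot{}$,

$$\mathcal Ah=F'(V)\,\nabla V\cdot\big(\nabla U+\beta^{-1}\nabla\vartheta\big)=\beta^{-1}\nabla_p^*\big[(1-\vartheta)F'(V)\nabla V\big].$$

So (18) reads

$$\langle A_0,h\rangle=\beta^{-1}\big\langle\nabla_p\Phi,\;F'(V)\big[(1-\vartheta)\nabla V-\nu\nabla\vartheta\big]\big\rangle .$$

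The second factor is bounded. It vanishes almost everywhere on $\{\vartheta=1\}$, and $\mu(\vartheta\ne1)\le C/R$. This gives (21) and the convergence of $\langle A_0,h\rangle$.

*Thick wall.* We test with a function of the energy, as is usual in the small friction limit (see Hairer and Pavliotis 2008). Let $h=F(V+U)$, where $F$ is smooth, compactly supported, and equal to $k$ on the range of $V$. Then $\mathcal Ah=0$, and $h=k(V)$ outside a set of probability $O(w/R)$.

On the support of $h$, the energy $U$ is bounded independently of $R$. By Definition 2 this forces $|p_i|\le R+Cw$ for all $i$, and then $|\nabla U|\le C/w$. Hence $\|\nabla_ph\|^2\le Cw^{-2}\cdot w/R$, which gives (21). ∎

### 5.5 Proof of Theorem 7

We solve the Poisson equation exactly in the frozen zone, extend the solution as a constant in $p$, and apply Lemma 12. Let $\rho=R/(R+w)$ be the probability of being frozen. Note that $\mathbb E_\mu|U'|=\rho/(\beta R)$. To treat both estimators together, we set

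* $\kappa=1$ and $g=A_0$ for (7);
* $\kappa=0$ and $g=\beta RA_0|U'|/\rho$ for (8).

*Step 1: the solution in the frozen zone.* For $|p|\le R$ and $\psi\in\Psi$, define

$$\omega=\frac{b\,e^{bp/R}}{\sinh b},\qquad G=\psi\,\omega-\kappa A_0\,\frac{\omega-1}{V'},\qquad G_\pm(q)=G(q,\pm R).$$

These functions are smooth, also where $V'=0$. On $[-R,R]$ the function $\omega$ has mean $1$ and mean square $b\coth b$. Its boundary values are $b\coth b\pm b$, and $\nu\partial_p\omega=V'\omega$. It follows that

$$\nu\partial_pG-V'G=-\kappa A_0,\qquad\frac1{2R}\int_{-R}^RG\,dp=\psi,\tag{22}$$

and that

$$\mathcal Q(\psi):=\int\frac1{2R}\int_{-R}^RG^2\,dp\,d\bar\mu=\int\Big[\psi^2+(V'\psi-\kappa A_0)^2\,\frac{b\coth b-1}{V'^2}\Big]d\bar\mu .$$

This is the functional in (7) for $\kappa=1$, and in (8) for $\kappa=0$. From now on $\psi=\psi_0+ae^{\beta V}$ is its minimizer. Differentiation in $a$ gives

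$$0=\int\Big[\psi\,b\coth b-\kappa A_0\,\frac{b\coth b-1}{V'}\Big]dq=\frac12\int(G_++G_-)\,dq .\tag{23}$$

We have $0\le b\coth b-1\le|b|\le b\coth b$. The coefficient of $a$ in (23) is therefore at least $cR$, and the other terms are $O(R)$. Hence $a$ is bounded uniformly in $R$. Since $|\omega-1|\le2|b|$, we obtain $|G|\le CR$.

*Step 2: the approximate solution.* By (23), there is a periodic function $\phi$ with $\phi'=\gamma(G_++G_-)/2$. Let $\Phi_\pm=\phi\pm R\psi$, and define

$$\Phi_0=\Phi_-+\int_{-R}^pG\,dp'\quad\text{for }|p|\le R,\qquad\Phi_0=\Phi_\pm\quad\text{for }\pm p>R .$$

By (22), $\Phi_0$ is continuous, hence bounded and Lipschitz. Integrating the first equation of (22) in $p$ and using (6) gives

$$\tfrac\gamma2(G_+-G_-)=R\psi'+(1-\kappa)\beta RA_0 .$$

Therefore

$$\Phi_\pm'=\gamma G_\pm\mp(1-\kappa)\beta RA_0 .\tag{24}$$

*Step 3: the residual.* We evaluate the left-hand side of (19) at fixed $q$, against the weight $e^{-\beta U}dp$. Write $\varphi_\pm=\varphi(q,\pm R)$. By (22), the frozen zone contributes

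$$\int_{-R}^R(\nu G\,\partial_p\varphi+V'G\varphi)\,dp=\kappa A_0\int_{-R}^R\varphi\,dp+\nu(G_+\varphi_+-G_-\varphi_-).$$

By (24) and an integration by parts, the half-line $\{\pm p>R\}$ contributes

$$-\Phi_\pm'\int U'\varphi\,e^{-\beta U}dp=\mp\nu G_\pm\varphi_\pm-\nu G_\pm\int\partial_p\varphi\,e^{-\beta U}dp+(1-\kappa)\beta RA_0\int|U'|\,\varphi\,e^{-\beta U}dp .$$

The boundary terms cancel in the sum. For $\kappa=0$ the source term is exactly $\rho g$. For $\kappa=1$ it is $A_0\mathbf 1_{|p|\le R}=\rho g+\partial_p^*(A_0j)$, where

$$j(p)=e^{\beta U(p)}\int_p^\infty\big(\mathbf 1_{|p'|\le R}-\rho\big)e^{-\beta U(p')}\,dp' .$$

So (19) holds with $\rho g$ in place of $g$, and with

$$J=\nu G_+\mathbf 1_{p>R}+\nu G_-\mathbf 1_{p<-R}-\kappa A_0\,j .$$

*Step 4: conclusion.* The function $j$ is odd and equals $-(1-\rho)p$ on $[-R,R]$. For $p>R$, the monotonicity of $\chi$ and the Gaussian tail bound give $|j|\le\sqrt{2K_{\max}}+(\beta R)^{-1}$. Thus $|J|\le Cw$ in the frozen zone. On its complement, which has probability at most $w/R$, we have $|J|\le CR$. Since $w\le CR$, it follows that $\|J\|^2\le CRw$.

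The derivatives $\partial_p\Phi_0$ and $\partial_p\check\Phi_0$ are bounded by $CR$ and vanish outside the frozen zone. Their scalar products with $J$ are therefore also $O(Rw)$. Lemma 12 yields

$$\tfrac12\rho^2\sigma^2(g)=\nu\rho\,\mathcal Q(\psi)+O(Rw).$$

Finally $\rho^{-1}=1+w/R\le C$ and $\mathcal Q(\psi)\le CR^2$. Hence $\sigma^2(g)=2\nu\mathcal Q(\psi)+O(Rw)$. ∎

### 5.6 Proof of Corollary 8

By Step 1 above, the minimizer $\psi$ in (7) is bounded in $C^1$ uniformly in $R$. The function $\xi=(V'\psi-A_0)^2\bar\mu$ is therefore bounded and Lipschitz, uniformly in $R$. It equals $A_0(z)^2\bar\mu(z)$ at each critical point $z$. Formula (7) becomes

$$\sigma_A^2=2R\int\Big(\coth|b|-\frac1{|b|}\Big)\frac{\xi}{|V'|}\,dq+O(1+Rw).$$

For $s>0$ we have $\coth s-1/s=\mathbf 1_{s>1}+O(\min(s,1/s))$. Since the zeros of $V'$ are simple, the remainder contributes $O(1)$ to the integral. The main part is

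$$\int_{|V'|>\gamma/(\beta R)}\frac{\xi}{|V'|}\,dq=2\log R\sum_{V'(z)=0}\frac{\xi(z)}{|V''(z)|}+O(1).$$

This proves (9). Formula (10) follows from (8) and the bounds $|b|\le b\coth b\le|b|+1$. ∎

## References

Theorem numbers refer to the arXiv versions.

- S. Artemova, S. Redon, Adaptively restrained particle simulations. *Phys. Rev. Lett.* 109, 190201 (2012).
- S. Artstein-Avidan, Y. Ostrover, Bounds for Minkowski billiard trajectories in convex bodies. *Int. Math. Res. Not.* (2014).
- R. F. Bass, K. Burdzy, Z.-Q. Chen, M. Hairer, Stationary distributions for diffusions with inert drift. *Probab. Theory Relat. Fields* 146 (2010). arXiv:0804.2029.
- E. P. Bernard, W. Krauth, D. B. Wilson, Event-chain Monte Carlo algorithms for hard-sphere systems. *Phys. Rev. E* 80 (2009).
- J. Bierkens, A. Duncan, Limit theorems for the zig-zag process. *Adv. Appl. Probab.* 49 (2017).
- A. Bouchard-Côté, S. J. Vollmer, A. Doucet, The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Am. Stat. Assoc.* 113 (2018).
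- A. Chin, A. Nishimura, MCMC using bouncy Hamiltonian dynamics. arXiv:2405.08290 (2024).
- M. Hairer, G. A. Pavliotis, From ballistic to diffusive behavior in periodic potentials. *J. Stat. Phys.* 131 (2008).
- F. B. Knight, On the path of an inert object impinged on one side by a Brownian particle. *Probab. Theory Relat. Fields* 121 (2001).
- E. A. J. F. Peters, G. de With, Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E* 85 (2012). arXiv:1112.1263.
- S. Redon, G. Stoltz, Z. Trstanova, Error analysis of modified Langevin dynamics. *J. Stat. Phys.* 164 (2016). arXiv:1601.07411.
- G. Stoltz, Z. Trstanova, Langevin dynamics with general kinetic energies. *Multiscale Model. Simul.* 16 (2018). arXiv:1609.02891.
- Z. Trstanova, S. Redon, Estimating the speed-up of adaptively restrained Langevin dynamics. *J. Comput. Phys.* 336 (2017). arXiv:1607.01489.
- D. White, Processes with inert drift. *Electron. J. Probab.* 12 (2007). arXiv:math/0604052.
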